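\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\GamL}{\Gamma\mathrm{L}}
\newcommand{\PG}{\mathrm{P}G}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Out}{Out}

\title{\textbf{A sharp threshold for the number of equivalence classes\\ of linear codes under any irreducible group}}
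\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the linear codes of dimension $k\le n/2$ in $\F_q^n$ up to an arbitrary irreducible group $G$ of semilinear maps. Let $|\PG|$ be the order of $G$ modulo scalars and let $\kappa=\frac2n\log_q|\PG|$. For an absolute constant $C$, we prove that the number of classes is asymptotic to $\binom nk_q/|\PG|$ when $k\ge\kappa+C\log n$, and is larger by an unbounded factor when $1\le k\le\kappa-C\log n$. For $k\le\kappa$ we find the number of classes up to a factor $q^{O(n\log n)}$. These estimates are uniform in $q$ and $G$, and the order of the term $\log n$ in the first one is optimal. They apply in particular to the rank and sum-rank metrics. For fixed $q$, we also show that the dimension of a random class has the same discrete Gaussian limit laws for all irreducible groups of order at most $q^{(1/4-\varepsilon)n^2}$. The proofs use the classification of finite simple groups.
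\end{abstract}

\section{Introduction}

Each metric in coding theory has its own group of isometries, and hence its own notion of equivalent codes. For a group $G$ acting on $\F_q^n$, there is an obvious guess for the number $\Num^G_{k,n}$ of inequivalent codes of dimension $k$. If codes with symmetries are negligible, then
\begin{equation}\label{eq:guess}
\Num^G_{k,n}\sim\frac{\binom nk_q}{|\PG|},
\end{equation}
where $\PG$ is $G$ modulo scalars. Di Giusto and Ravagnani~\cite{DR} prove~\eqref{eq:guess} for the three groups of the Hamming metric, with $q$ fixed and $k$ close to $n/2$. They also observe that the dimension of a random class obeys the same discrete Gaussian laws for all three groups. This suggests a question: for which groups and which dimensions are these statements true?

We show that, for irreducible groups, the answer is governed by the \emph{order} of the group alone. Let
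\[
\kappa=\frac2n\log_q|\PG|.
\]
Theorem~\ref{thm:main} gives an absolute constant $C$ such that, for every $q$, every irreducible $G\le\GamL_n(q)$ and $1\le k\le n/2$,
\[
\Num^G_{k,n}=\left(1+O\big(q^{-(k-\kappa)/50}\big)\right)\frac{\binom nk_q}{|\PG|}\qquad\text{if }k\ge\kappa+C\log n.
\]
In the other direction, the two sides of~\eqref{eq:guess} always differ by a factor of at least $q^{\kappa-k-C\log n}$. Thus $\kappa$ is the threshold of each individual irreducible group, up to $O(\log n)$. Below the threshold another formula takes over:
\[
\log_q\Num^G_{k,n}=k^2\max\left\{\frac{n}{2\kappa}-1,\,0\right\}+O(n\log n)\qquad\text{if }k\le\kappa .
\]
As special cases we obtain the threshold, and the asymptotic number of classes above it, for rank-metric and sum-rank-metric codes of any shape. For fixed $q$, we deduce that the Gaussian laws of~\cite{DR} hold for all irreducible groups with $|\PG|\le q^{n^2/4-Cn\log n}$.

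We now survey earlier work. The asymptotic enumeration of inequivalent codes of unrestricted dimension goes back to Wild~\cite{Wild} and Hou~\cite{Hou05,Hou09}. Lefmann, Phelps and R\"odl~\cite{LPR} studied binary codes of given dimension without automorphisms. For fixed $q$, Li, Wang and Zhou~\cite{LWZ} recently proved that a random code has only scalar monomial automorphisms, with high probability, when $\min\{k,n-k\}\ge(2+\varepsilon)\log_qn$. For that particular group their constant is better than ours. Bl\"aser, Li, Qiao and Rogovskyy~\cite{BLQR} estimate the number of isomorphism classes of bilinear maps and of the associated matrix spaces. All these papers treat specific families of groups.

The closest general statement we know is Cameron's theorem~\cite{Cameron} that almost all subsets have trivial stabiliser in a primitive permutation group of large degree, other than the alternating and symmetric groups. The quantity $\kappa$ also appears, up to an additive constant, in the bound of Halasi, Liebeck and Mar\'oti~\cite{HLM} for the base size of an irreducible group. Their theorem produces one tuple of vectors with trivial stabiliser, whereas counting classes requires the average order of the stabilisers of all subspaces.

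Our proof has two main ingredients. The first bounds the number of elements with a large fixed space in any irreducible group, by decoding a repetition code in the rank metric. The second compares the number of codes fixed by a map in different dimensions. Together they reduce the Burnside sum of $G$ to that of a normal subgroup whose structure is explicit.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and lists the results on simple groups that we use. Section~\ref{sec:fixed} counts the codes fixed by one transformation, and Section~\ref{sec:decoding} contains the decoding argument. Section~\ref{sec:core} constructs and studies the normal subgroup. We prove the threshold theorem in Section~\ref{sec:main}, and treat codes of unrestricted dimension in Section~\ref{sec:theta}.

\section{Preliminaries and problem statement}\label{sec:prelim}

Throughout, $q$ is a power of a prime $p$, $n\ge2$ and $V=\F_q^n$. A bar denotes extension of scalars to the algebraic closure $\overline\F_q$. We write $\log=\log_2$ and $x_+=\max\{x,0\}$. \emph{All constants implied by $O(\cdot)$ are absolute.} With $K_q=\prod_{j\ge1}(1-q^{-j})>1/4$, we have
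\begin{equation}\label{eq:binom}
q^{k(n-k)}\le\binom nk_q\le K_q^{-1}q^{k(n-k)}\le4q^{k(n-k)}.
\end{equation}

\begin{definition}
A \textbf{code} is an $\F_q$-subspace of $V$. Let $G$ be a subgroup of the group $\GamL_n(q)$ of invertible semilinear maps of $V$. Two codes are \textbf{equivalent} if they lie in the same $G$-orbit. The group is \textbf{irreducible} if it fixes no code other than $0$ and $V$.
\end{definition}

Adjoining the scalars does not change the orbits, so we always assume $\F_q^*\le G$ and put $\PG=G/\F_q^*$.

\begin{notation}
The number of classes of codes of dimension $k$ is $\Num^G_{k,n}$, and $\Num_n^G=\sum_k\Num^G_{k,n}$. The number of codes of dimension $k$ fixed by $g$ is $\Fix_k(g)$, and $\Fix_{\le\ell}(g)=\sum_{j\le\ell}\Fix_j(g)$. We set
\[
\kappa=\frac2n\log_q|\PG|,\qquad R_k=\frac{\Num^G_{k,n}\,|\PG|}{\binom nk_q}.
\]
\end{notation}

The Burnside Lemma reads
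\begin{equation}\label{eq:burnside}
R_k=\sum_{g\in\PG}\frac{\Fix_k(g)}{\binom nk_q}\ge1.
\end{equation}
So $R_k$ is the average order of the stabiliser in $\PG$ of a code of dimension $k$. If $G$ is irreducible on $V$, it is irreducible on $V^*$. Passing to annihilators, our results for $k\le n/2$ therefore extend to $k\ge n/2$, with $n-k$ in place of $k$.

A \textbf{classical group} $T\le\GL_m(Q)$ is one of $\mathrm{SL}_m(Q)$, $\mathrm{SU}_m(Q^{1/2})$, $\mathrm{Sp}_m(Q)$ and $\Omega^\epsilon_m(Q)$, where in the last case $m$ is even if $Q$ is even. Its natural module is $M=\F_Q^m$. We have
\begin{equation}\label{eq:order}
|T|=Q^{\sigma m^2+O(m)},\qquad\text{where $\sigma=1$ for $\mathrm{SL}_m(Q)$ and $\sigma=1/2$ otherwise.}
\end{equation}
The natural module of an alternating group of degree $j$ is the fully deleted permutation module over $\F_Q=\F_p$. It has dimension $m\in\{j-1,j-2\}$. We refer to~\cite{KL} for standard facts about these groups. The classification of finite simple groups enters through the following two results.

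\begin{theorem}[Lee and Liebeck~\cite{LL}]\label{thm:LL}
Let $T\le\GL_m(r)$ be quasisimple and absolutely irreducible. Suppose that $T$ is neither an alternating nor a classical group acting on its natural module, defined over a subfield of $\F_r$. Then some six vectors have trivial pointwise stabiliser in $T$. In particular, $|T|\le r^{6m}$.
\end{theorem}

\begin{theorem}[see {\cite[Section 5.1]{KL}}]\label{thm:out}
Every nonabelian finite simple group $T$ satisfies $|\Out T|=O(\log|T|)$.
\end{theorem}

\paragraph{Problem statement.}
For an arbitrary irreducible group $G$, we want to know for which dimensions $R_k$ is close to $1$, how large $\Num^G_{k,n}$ is otherwise, and how the classes are distributed among the dimensions.

\section{Codes fixed by a transformation}\label{sec:fixed}

For $g\in\GL(V)$, $\alpha\in\overline\F_q$ and $j\ge1$, let
\[
n_{\alpha,j}=\dim\ker(g-\alpha)^j-\dim\ker(g-\alpha)^{j-1},
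\]
computed on $\overline V$. List the nonzero numbers among these as $n_1\ge n_2\ge\cdots$, so that $\sum n_i=n$. Put
\[
\nu(g)=n-n_1=\min_\alpha\rk(g-\alpha),\qquad\delta(g)=n^2-\sum_in_i^2\ge n\,\nu(g).
\]
There are at most $\nu(g)+1$ numbers $n_i$, and $\sum n_i^2$ is the dimension of the algebra of matrices commuting with $g$. If $g\in\GamL_n(q)$ is not linear, we set $\nu(g)=n$. Thus $\nu(g)=0$ only for scalars. The use of $\nu$ to bound fixed point ratios is standard; see~\cite{LS99,FM}.

For linear $g$ and real $0\le x\le n/2$, define
\[
f_g(x)=\max\Big\{\sum_ix_i(n_i-x_i)\ :\ x_i\ge0,\ \sum_ix_i=x\Big\}.
\]
By concavity, the maximum is attained at $x_i=(n_i-\lambda)_+/2$, where $\lambda=\lambda(x)\in[0,n_1]$ is determined by $\sum x_i=x$. Moreover $f_g'(x)=\lambda(x)$, so $f_g$ is nondecreasing.

\begin{lemma}\label{lem:f}
Let $g\in\GL(V)$, $0<x\le n/2$ and $\gamma>0$. We have
\begin{align}
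f_g(x)&\le\gamma\big(n^2-\delta(g)\big)+x^2\Big(\frac1{4\gamma}-1\Big)_+,\label{eq:f1}\\
f_g(x)&\le x(n-x)-\frac{x\,\delta(g)}{2n},\label{eq:f2}\\
f_g'(x)&\le n-2x-\frac{\nu(g)}n\Big(\frac n2-x\Big).\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from $x_in_i\le\gamma n_i^2+x_i^2/(4\gamma)$ and $\sum x_i^2\le x^2$. The second is the case $\gamma=x/(2n)$. For the third, write $\nu=\nu(g)$ and note that
\[
n-2x=\sum_i\min\{n_i,\lambda\}\ge\lambda+\min\{\nu,\lambda\}.
\]
If $\lambda\ge n/2-x$, this gives $n-2x-\lambda\ge\min\{\nu,n/2-x\}$. The same inequality is immediate if $\lambda<n/2-x$. Finally, $\min\{\nu,y\}\ge\nu y/n$ for $0\le y\le n$.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $g\in\GL(V)$ and $\nu=\nu(g)$. For integers $0\le k\le n/2$ and $0\le\ell\le9n/20$ we have
\[
\Fix_k(g)\le4\cdot8^{\nu}q^{f_g(k)},\qquad\Fix_{\le\ell}(g)\ge q^{f_g(\ell)-20\nu}.
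\]
\end{lemma}
\begin{proof}
The \emph{type} of an invariant code $\code$ is the array $(k_{\alpha,j})$ attached to $g|_\code$ as above. By Birkhoff's formula~\cite{Butler}, the types are exactly the integer arrays with $0\le k_{\alpha,j}\le n_{\alpha,j}$ that are nonincreasing in $j$ and constant on Galois orbits. The number of invariant codes of a given type is
\[
\prod_{\alpha,j}q_\alpha^{\,k_{\alpha,j+1}(n_{\alpha,j}-k_{\alpha,j})}\binom{n_{\alpha,j}-k_{\alpha,j+1}}{k_{\alpha,j}-k_{\alpha,j+1}}_{q_\alpha},
\]
where $\alpha$ runs over representatives of the Galois orbits and $q_\alpha=|\F_q(\alpha)|$. Index the entries of the type as $k_i$, in parallel with the $n_i$. By~\eqref{eq:binom}, the product lies between $q^{\sum k_i(n_i-k_i)}$ and $4^{\nu+1}$ times this number. There are at most $\prod_{i\ge2}(n_i+1)\le2^\nu$ types of dimension $k$, which gives the upper bound.

If $\nu<n/20$, then $n_1-2\ell>\nu$, so $f_g(\ell)=\ell(n_1-\ell)$. The eigenspace of dimension $n_1>n/2$ is defined over $\F_q$, and its subspaces give the lower bound. If $\nu\ge n/20$, take $k_i=\lfloor(n_i-\lambda(\ell))_+/2\rfloor$. This is a type, because $k_i$ is a nondecreasing function of $n_i$. Its dimension is at most $\ell$, and $\sum k_i(n_i-k_i)\ge f_g(\ell)-n\ge f_g(\ell)-20\nu$.
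\end{proof}

We can now compare two dimensions, for semilinear maps as well.

\begin{proposition}\label{prop:compare}
Let $g\in\GamL_n(q)$ be nonscalar, and let $0\le\ell\le k\le n/2$ be integers with $\ell\le9n/20$. Then
\[
\frac{\Fix_k(g)}{q^{k(n-k)}}\le q^{(25-(k-\ell)/40)\,\nu(g)}\;\frac{\Fix_{\le\ell}(g)}{q^{\ell(n-\ell)}}.
\]
\end{proposition}
\begin{proof}
Put $D=k(n-k)-\ell(n-\ell)=(k-\ell)(n-k-\ell)\ge(k-\ell)n/20$. If $g$ is linear, integrating~\eqref{eq:f3} gives $f_g(k)-f_g(\ell)\le D-\nu(g)D/(2n)$, and Lemma~\ref{lem:fix} yields the claim.

Otherwise, let $\F_{q_0}$ be the fixed field of the automorphism attached to $g$, so $q_0\le q^{1/2}$. Replacing $g$ by another generator of $\langle g\rangle$, we may assume $g(v)=Av^{(q_0)}$ with $A\in\GL_n(q)$, where the power is taken coordinatewise. Extend $g$ to $\overline V$ by this formula. By Lang's theorem its fixed vectors are an $\F_{q_0}$-form $V_0$ of $\overline V$, and the $g$-invariant subspaces of $\overline V$ correspond to the subspaces of $V_0$.

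The map $v\mapsto v^{(q)}$ commutes with $g$, so it restricts to some $g_0\in\GL(V_0)$. The codes fixed by $g$ correspond to the subspaces of $V_0$ fixed by $g_0$, with the same dimensions. Lemma~\ref{lem:fix} and~\eqref{eq:f3}, applied to $g_0$, give $\Fix_k(g)\le q^{25n}q^{D/2}\Fix_{\le\ell}(g)$. This suffices, as $\nu(g)=n$.
\end{proof}

\section{Transformations with a large fixed space}\label{sec:decoding}

This section is elementary. We fix an irreducible $G\le\GamL_n(q)$, and call a random subspace of $V$ \textbf{invariant} if its distribution is preserved by $G$. The first lemma is the familiar uniqueness argument behind Harder--Narasimhan filtrations.

\begin{lemma}\label{lem:balance}
If $X$ is an invariant random subspace, then every subspace $U$ satisfies $\E\dim(U\cap X)\le\dim U\cdot\E\dim X/n$.
\end{lemma}
\begin{proof}
The function $\phi(U)=\E\dim(U\cap X)$ satisfies $\phi(U)+\phi(U')\le\phi(U+U')+\phi(U\cap U')$. Let $\mu$ be the maximum of $\phi(U)/\dim U$ over $U\ne0$. Then the family of subspaces with $\phi(U)=\mu\dim U$ is closed under sums. Its largest member is nonzero and fixed by $G$, so it is $V$. Hence $\mu=\E\dim X/n$.
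\end{proof}

With logarithmically many samples, we can control all subspaces $U$ at once.

\begin{lemma}\label{lem:design}
Let $\tau=\lceil\log(4n)\rceil$, and let $X_1,\dots,X_{2\tau}$ be independent invariant random subspaces of dimension at most $n/8$. With probability at least $3/4$,
\begin{equation}\label{eq:design}
\sum_{l=1}^{2\tau}\dim(U\cap X_l)\le(\tau-1)\dim U\qquad\text{for all subspaces }U.
\end{equation}
\end{lemma}
\begin{proof}
Define chains $V=F_l^0\supseteq F_l^1\supseteq\cdots$ by setting, for $j\ge1$,
\[
F_0^j=0,\qquad F_l^j=F_{l-1}^j+(F_{l-1}^{j-1}\cap X_l).
\]
For every $U$ and $j\ge1$ we have
\[
\dim(U\cap F_l^j)\ge\dim(U\cap F_{l-1}^j)+\dim(U\cap F_{l-1}^{j-1}\cap X_l)-\dim(U\cap F_{l-1}^j\cap X_l).
\]
Summing over $j$ and $l$ gives $\sum_l\dim(U\cap X_l)\le\sum_{j\ge1}\dim(U\cap F_{2\tau}^j)$. So~\eqref{eq:design} holds whenever $F_{2\tau}^\tau=0$.

By independence and Lemma~\ref{lem:balance}, $\E\dim F_l^j\le\E\dim F_{l-1}^j+\frac18\E\dim F_{l-1}^{j-1}$. Induction gives $\E\dim F_l^j\le\binom lj8^{-j}n$. In particular $\E\dim F_{2\tau}^\tau\le2^{-\tau}n\le1/4$, and Markov's inequality concludes the proof.
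\end{proof}

In the next proof a group element is transmitted $2\tau$ times, and each copy is multiplied by an error close to the identity in the rank metric. The element can usually be recovered, so there cannot be many more inputs than outputs.

\begin{theorem}\label{thm:decoding}
Let $H\le\GL(V)$ be normalised by an irreducible group $G\le\GamL_n(q)$. For every $s\ge1$,
\[
|\{g\in H:\rk(g-1)\le s\}|\le2\,|H|^{16s\lceil\log(4n)\rceil/n}.
\]
\end{theorem}
\begin{proof}
Let $\cS$ be the set on the left, and let $\cS^j$ be the set of products of $j$ of its elements, with $\cS^0=\{1\}$. The product of the ratios $|\cS^{j+1}|/|\cS^j|$ over $0\le j\le n/(8s)$ is at most $|H|$. So one such $j$ satisfies
\[
|\cS^{j+1}|\le|H|^{8s/n}|\cS^j|.
\]
The set $\cS^j$ is stable under conjugation by $G$, and $\rk(y-1)\le n/8$ for all $y\in\cS^j$. Let $\tau$ be as in Lemma~\ref{lem:design}. Call $(y_1,\dots,y_{2\tau})\in(\cS^j)^{2\tau}$ \emph{good} if~\eqref{eq:design} holds both for the spaces $\im(y_l-1)\le V$ and for the spaces $\im(y_l-1)^*\le V^*$. By Lemma~\ref{lem:design}, at least half of the tuples are good.

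We use the well-known inequality
\[
\rk(A+D)\ge\rk A+\rk D-\dim(\im A^*\cap\im D^*)-\dim(\im A\cap\im D),
\]
which follows by factoring $A+D$ through $\im A\oplus\im D$. Let $(y_l)$ be good and let $1\ne x\in\GL(V)$. Take $A=y_l-1$ and $D=1-x^{-1}$, so that $\rk(A+D)=\rk(xy_l-1)$. Summing over $l$, we obtain
\begin{equation}\label{eq:strict}
\sum_l\rk(xy_l-1)\ge\sum_l\rk(y_l-1)+2\rk D>\sum_l\rk(y_l-1).
\end{equation}
Thus $(xy_l)$ is not good, since otherwise the reverse strict inequality would also hold. It follows that the map $(g,y_1,\dots,y_{2\tau})\mapsto(gy_1,\dots,gy_{2\tau})$ is injective when $g\in\cS$ and $(y_l)$ is good. Hence $\frac12|\cS||\cS^j|^{2\tau}\le|\cS^{j+1}|^{2\tau}$, which gives the statement.
\end{proof}

\section{The core of an irreducible group}\label{sec:core}

We now isolate a normal subgroup $N$ that accounts for the order of $G$. We then count its elements according to $\delta$, and its cosets according to $\nu$.

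\subsection{Construction of the core}

The next proposition is a variant of known descriptions of large linear groups; compare~\cite{LS02,JP}. We prove the form that we need.

\begin{proposition}\label{prop:structure}
An irreducible group $G\le\GamL_n(q)$ has normal subgroups $N\le B$ with the following properties.
\begin{enumerate}
\item $G$ permutes the summands of a decomposition $V=W_1\oplus\dots\oplus W_b$, and $B$ consists of the linear elements of $G$ that stabilise every $W_j$.
\item $|B:N|\le q^{O(n)}$, and hence $|G:N|\le q^{O(n\log n)}$.
\item Either $N=1$, or $N=T_1\times\dots\times T_t$ and $V=V_1\oplus\dots\oplus V_t$, where $G$ permutes the pairs $(T_i,V_i)$ transitively and $T_i$ acts trivially on $V_j$ for $j\ne i$. In the second case, each $T_i$ is isomorphic to an alternating or classical group $T\le\GL_m(Q)$ with $m>12$. The module $\overline V_i$ is a direct sum of $a$ Galois twists of the natural module $\overline M$ or of its dual. Moreover $n=tam$, and $q^a$ is a power of $Q$.
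\end{enumerate}
\end{proposition}
\begin{proof}
Choose the decomposition in (1) with $b$ maximal, allowing $b=1$. Put $d=n/b$. Let $B_j$ be the group induced by $B$ on $W_j$, and let $E_j$ be the product of the components of $B_j$, that is, of its subnormal quasisimple subgroups.

\emph{Step 1: $|B_j:E_j|\le q^{O(d)}$.} The stabiliser of $W_j$ in $G$ induces an irreducible group $H$ on $W_j$, in which $B_j$ is normal. By Clifford's theorem and the maximality of $b$, every linear normal subgroup of $H$ acts homogeneously on $W_j$. Let $A$ be maximal among the abelian subgroups of $B_j$ that are normal in $H$. It spans a field of degree at most $d$ over $\F_q$. So $A$ is cyclic of order at most $q^d$, and $Y=C_{B_j}(A)$ has index at most $d$ in $B_j$.

The Fitting subgroup $F$ of $Y$ has centre $A$, by maximality. It has class at most two, since otherwise the penultimate nontrivial term of its lower central series would be abelian and would enlarge $A$. Representatives of the cosets of $A$ in $F$ are therefore eigenvectors for conjugation by $F$, with distinct characters taking values in the field $\F_q[A]$. They are linearly independent, so $|F:A|\le d^2$. Hence $Y$ induces at most
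\[
|\mathrm{Aut}(F/A)|\,|\mathrm{Hom}(F/A,A)|\le d^{O(\log d)}
\]
automorphisms of $F$.

Since $E_j$ is homogeneous, each of its absolutely irreducible constituents is a tensor product in which every component acts nontrivially. So there are at most $\log d$ components, and Theorem~\ref{thm:out} gives $|\Out E_j|\le(dq)^{O(\log d)}$. The group $FE_j$ is the generalised Fitting subgroup of $Y$, so its centraliser in $Y$ is $A$. Thus $|Y:AE_j|\le(dq)^{O(\log d)}$, which proves Step~1.

\emph{Step 2: passing to a product of quasisimple groups.} Let $L=B\cap\prod_jE_j$ and $L_0=B\cap\prod_jZ(E_j)$. Then $L$ is normal in $G$ and $|B:L|\le q^{O(n)}$. The subgroup $L_0$ is central in $L$ and has order at most $q^n$. The image of $L$ in each $E_j/Z(E_j)$ is normal. So $L/L_0$ is a subdirect product of nonabelian simple groups, and hence a direct product of such groups. It follows that $E=[L,L]$ is a central product of quasisimple groups, with $L=EL_0$ and $Z(E)\le L_0$.

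\emph{Step 3: discarding components.} Let $U$ be an irreducible $E$-submodule of $V$, with endomorphism field $\F_{q^e}$. Over this field, $U$ is a tensor product of absolutely irreducible modules for the components that act nontrivially on it. Let their dimensions be $m_1\ge\dots\ge m_u\ge2$, and put $D=\prod m_i$, so that $\dim U=eD$. The simple quotient of the $i$th component has order at most $q^{em_i^2}$. Call a component of $E$ \emph{minor} if it has $m_i^2\le D$ for some $U$.

For $i\ge2$ we have $m_i^2\le m_1m_2\le2^{2-u}D\le D$. So the numbers $m_i^2$ that are at most $D$ add up to at most $2D$. Summing over a decomposition of $V$ into irreducible $E$-modules, the orders of the simple quotients of the minor components multiply to at most $q^{2n}$.

Let $N$ be the product of the other components $T_1,\dots,T_t$. It is normal in $G$ and satisfies (2). Suppose $N\ne1$. At most one $T_i$ acts nontrivially on any $U$. So the spaces $V_i=[V,T_i]$ are independent, and $T_i$ acts trivially on $V_j$ for $j\ne i$. By irreducibility, the $V_i$ span $V$ and are permuted transitively.

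\emph{Step 4: identifying the factors.} If $|T_1/Z(T_1)|\le q^{12\dim V_1}$, then $|N|\le q^{13n}$ and we replace $N$ by $1$. Otherwise, let $U$ be an irreducible $T_1$-submodule of $V_1$, of dimension $m$ over its endomorphism field $\F_{q^e}$. The image $T$ of $T_1$ in $\GL_m(q^e)$ has order greater than $q^{12em}$. So $m>12$, and by Theorem~\ref{thm:LL} the group $T$ is alternating or classical, with natural module defined over some $\F_Q\subseteq\F_{q^e}$.

For $m>12$, the simple group determines the natural module of its covering group up to Galois twists and duality~\cite[Sections 2.1, 2.9 and 5.4]{KL}. All these modules have the same kernel. Since $T_1$ is faithful on $V_1$, we get $T_1\cong T$. Finally, $a$ is the sum of the degrees $e$ over a decomposition of $V_1$, so $q^a$ is a power of $Q$.
\end{proof}

\begin{notation}
We fix $N$ and $B$ as above and call $N$ the \textbf{core} of $G$. We put $\kappa_0=2\sigma m\log_q(Q)/a$ if $T$ is classical, and $\kappa_0=0$ if $T$ is alternating or $N=1$.
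\end{notation}

In the classical case, \eqref{eq:order} and $Q\le q^a$ give $\log_q|N|=\kappa_0n/2+O(n)$ and $\kappa_0\le2m$. In the other cases $|N|\le q^{O(n\log n)}$. Therefore
\begin{equation}\label{eq:kappa}
\kappa=\kappa_0+O(\log n).
\end{equation}
If $T$ is classical and $q^a=Q^j$, then $\kappa_0=2n/w$ for the integer $w=taj/\sigma$. Hence, in all cases,
\begin{equation}\label{eq:gap}
\kappa_0<n/2\quad\text{implies}\quad\kappa_0\le2n/5.
\end{equation}

\subsection{Elements of the core}

For $x\in T$, we write $\nu_M(x)$ and $\delta_M(x)$ for the invariants of Section~\ref{sec:fixed} computed on $M$. They are unchanged by Galois twists and duality.

\begin{lemma}\label{lem:T}
There is an absolute constant $c>0$ such that, if $N\ne1$ and $\beta=\kappa_0/2+c\log n$, then
\[
\sum_{x\in T}q^{-a\beta\delta_M(x)/m}\le m+1.
\]
\end{lemma}
\begin{proof}
There are at most $m$ scalars in $T$. We show that the other elements contribute at most $1$. Write $\nu=\nu_M(x)\ge1$ and $\delta=\delta_M(x)\ge m\nu$.

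Suppose that $T$ is alternating of degree $j\le n+2$. On the permutation module, of which $M$ is a subquotient, $x$ has an eigenspace of dimension at least $m-\nu\ge j-2-\nu$. So $x$ has at least that many cycles, and is a product of at most $\nu+2$ transpositions. There are thus $n^{O(s)}$ elements with $\nu=s$. Each contributes at most $n^{-cs}$, which suffices.

Now let $T$ be classical. The term of $x$ is at most $Q^{-\sigma\delta-c\nu}$. We can decompose $M=M_0\oplus M_1\oplus\dots\oplus M_u$ under $x$, where $x$ is scalar on $M_0$, $\dim M_0=m_0=(m-2\nu)_+$, and the other summands are cyclic. Counting invariant factors shows that $\GL_j(Q)$ has at most $Q^{2j}$ conjugacy classes. So at most $Q^{4s+1}$ classes of $\GL(M)$ have $\nu=s$. It remains to prove that the $\GL(M)$-class $\mathcal X$ of $x$ satisfies
\begin{equation}\label{eq:class}
|\mathcal X\cap T|\le Q^{\sigma\delta+O(\nu)}.
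\end{equation}
The formula for centraliser orders~\cite[II.1.6]{Macdonald} gives $|C_{\GL(M)}(x)|\ge4^{-\nu-1}Q^{m^2-\delta}$. Hence $|\mathcal X|\le4^{\nu+1}Q^\delta$, and~\eqref{eq:class} holds when $\sigma=1$.

If $\sigma=1/2$, let $\cF(M)$ be the set of all Hermitian, alternating or quadratic forms on $M$, according to the type of $T$. It has $Q^{m^2/2+\eta m}$ elements, where $\eta$ is $0$, $-1/2$ or $1/2$, respectively. By the order formulas for the isometry groups, the $\GL(M)$-orbit of the form defining $T$ contains at least an absolute positive fraction of $\cF(M)$. Count the pairs consisting of an element of $\mathcal X$ and a form in this orbit that it fixes. We get
\begin{equation}\label{eq:double}
|\mathcal X\cap T|\le O(1)\,|\mathcal X|\,\frac{|\cF(M)^x|}{|\cF(M)|},
\end{equation}
where $\cF(M)^x$ is the set of forms fixed by $x$.

Let $b_{ij}=b_{ji}$ be the dimension of the space of $x$-invariant bilinear pairings of $M_i$ with $M_j$ (sesquilinear in the unitary case). The defining form identifies invariant pairings on $M$ with endomorphisms commuting with $x$, so $\sum_{i,j}b_{ij}=m^2-\delta$. A form is determined by its restrictions to the $M_i$ and its pairings for $i<j$. On a cyclic summand, an invariant form is determined by its pairing with a generator and its value there. This leaves at most $Q^{2\dim M_i}$ choices. Therefore
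\[
\log_Q|\cF(M)^x|\le\log_Q|\cF(M_0)^x|+\tfrac12(m^2-\delta-b_{00})+4\nu.
\]
Since $x$ is scalar on $M_0$, there are two cases. Either $b_{00}=m_0^2$ and $x$ fixes every form on $M_0$, or $b_{00}=0$ and $x$ fixes only the zero form. In the second case $M_0$ is totally isotropic, so $m\le4\nu$. In both cases $\log_Q|\cF(M_0)^x|\le b_{00}/2+\eta m+2\nu$. Thus $|\cF(M)^x|\le|\cF(M)|\,Q^{-\delta/2+6\nu}$, and~\eqref{eq:double} gives~\eqref{eq:class}.
\end{proof}

\begin{proposition}\label{prop:N}
There is an absolute constant $c_0>0$ such that
\[
\sum_{x\in N}q^{-(\kappa_0/2+c_0\log n)\,\delta(x)/n}\le3q.
\]
\end{proposition}
\begin{proof}
We may assume $N\ne1$. Let $x=(x_1,\dots,x_t)$. The numbers $n_{\alpha,j}$ are additive over the $ta$ irreducible summands of $\overline V$. The Cauchy--Schwarz inequality therefore gives $n^2-\delta(x)\le ta^2\sum_i(m^2-\delta_M(x_i))$, that is,
\[
\frac{\delta(x)}n\ge\frac am\sum_i\delta_M(x_i).
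\]
Next, for some $\alpha\in\F_q^*$, the map $x$ differs from the scalar $\alpha$ on at most $\nu(x)\le\delta(x)/n$ of the $V_i$. Indeed, take $\alpha$ with $\rk(x-\alpha)=\nu(x)$. If this $\alpha$ is not in $\F_q$, then $\nu(x)\ge t$ and any element of $\F_q^*$ will do.

Let $c$ and $\beta$ be as in Lemma~\ref{lem:T}, and put $c_0=c+2$. Since $t(m+1)\le n^2$, the sum is at most
\[
\sum_{\alpha\in\F_q^*}\prod_{i=1}^t\Big(1+n^{-2}\sum_{x_i\in T}q^{-a\beta\delta_M(x_i)/m}\Big)\le q\Big(1+\frac1t\Big)^t\le3q.\qedhere
\]
\end{proof}

\subsection{Cosets of the core}

\begin{proposition}\label{prop:cosets}
For every integer $s\ge1$, at most $q^{O(s\log n)}$ cosets of $N$ in $G$ contain an element $g$ with $\nu(g)\le s$.
\end{proposition}
\begin{proof}
For $s\ge n/2$ this follows from the bound on $|G:N|$. For $s<n/2$, such an element is linear and satisfies $\rk(g-\alpha)\le s$ for a unique $\alpha$, which must lie in $\F_q$. At the cost of a factor $q$, we only count cosets containing an element with $\rk(g-1)\le s$.

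Such a $g$ is the identity on all but at most $2s$ of the $W_j$, and likewise for the $V_i$. Indeed, a cycle of $j\ge2$ summands contributes at least $j-1$ to $\rk(g-1)$, and a stabilised summand on which $g\ne1$ contributes at least $1$. By Theorem~\ref{thm:out}, $|\Out T|=O(n^2q)$. Hence there are $q^{O(s\log n)}$ possibilities for the permutation of the $W_j$ and the element of $\Out N$ induced by $g$.

Fix $g$, and let $g'$ be another such element with the same data. Then $g^{-1}g'$ lies in $B$ and induces an inner automorphism of $N$. So
\[
g^{-1}g'=xy,\qquad x\in N,\quad y\in C_B(N),\quad\rk(xy-1)\le2s.
\]
As $g'N=gyN$, it suffices to count the possible $y$. If $N=1$, Theorem~\ref{thm:decoding} with $H=B$ concludes the proof. Otherwise, move the central coordinates of $x$ into $y$. We may then assume that $x_i$ is noncentral for $i$ in a set $I$, and $x_i=1$ for $i\notin I$.

Each homogeneous component of $N$ on $\overline V$ lies in some $\overline V_i$ and has the form $M_\omega\otimes U_\omega$, where $M_\omega$ is a twist of $\overline M$ or of its dual. On it, $xy$ acts as $x_i\otimes y_\omega$. Putting either factor in triangular form shows, as in~\cite{LS99}, that
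\begin{equation}\label{eq:tensor}
\rk(x_i\otimes y_\omega-1)\ge\max\{\nu_M(x_i)\dim U_\omega,\ m\,\nu(y_\omega)\}.
\end{equation}
The first term of the maximum gives $a|I|\le2s$.

Let $Z$ be the unit group of the centre of the $\F_q$-algebra spanned by $N$. It consists of the elements of $\GL(V)$ that are scalar on every homogeneous component. It is normalised by $G$, commutes with $C_B(N)$, and induces at most $q^a$ maps on each $V_i$. Define a map $z$ as follows. On a component in $\overline V_i$ with $i\in I$ and $\nu(y_\omega)<\frac12\dim U_\omega$, let $z$ be the unique eigenvalue of $y_\omega$ with the largest eigenspace. On all other components let $z=1$. This rule commutes with the Galois action, so $z\in Z$. By~\eqref{eq:tensor},
\[
\rk(z^{-1}y-1)\le2\rk(xy-1)\le4s.
\]
There are at most $(t+1)^{2s}q^{2s}$ choices for $(I,z)$. The element $z^{-1}y$ lies in $H=Z\,C_B(N)$, which is normalised by $G$ and has order at most $|Z|\,|Z(N)|\,|B:N|\le q^{O(n)}$. By Theorem~\ref{thm:decoding}, there are $q^{O(s\log n)}$ choices for $z^{-1}y$, and hence for $y$.
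\end{proof}

\section{Asymptotics of $\Num^G_{k,n}$}\label{sec:main}

We are ready for the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge50$ with the following property. Let $q$ be a prime power, let $G\le\GamL_n(q)$ be irreducible, put $\kappa=\frac2n\log_q|\PG|$, and let $1\le k\le n/2$.
\begin{enumerate}
\item[(a)] If $k\ge\kappa+C\log n$, then
\[
\frac{\binom nk_q}{|\PG|}\le\Num^G_{k,n}\le\big(1+q^{-(k-\kappa)/50}\big)\frac{\binom nk_q}{|\PG|}.
\]
\item[(b)] We always have $\displaystyle\Num^G_{k,n}\ge q^{\kappa-k-C\log n}\,\frac{\binom nk_q}{|\PG|}$.
\item[(c)] If $k\le\kappa$, then $\displaystyle\Big|\log_q\Num^G_{k,n}-k^2\Big(\frac n{2\kappa}-1\Big)_+\Big|\le Cn\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The lower bound is~\eqref{eq:burnside}. Put $\ell=\lceil\kappa_0+2c_0\log n\rceil+6$, so that $\ell=\kappa+O(\log n)$ by~\eqref{eq:kappa}. For $C$ large we have $k-\ell>1000$. In particular $\kappa_0<n/2$, so $\kappa_0\le2n/5$ by~\eqref{eq:gap}. Since $C\log n\le n/2$, we also have $\ell\le9n/20$ for $C$ large.

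Lemma~\ref{lem:fix}, the monotonicity of $f_x$, inequality~\eqref{eq:f2} and the bound $8^{\nu(x)}\le q^{3\delta(x)/n}$ give
\begin{equation}\label{eq:sumN}
\sum_{x\in N}\frac{\Fix_{\le\ell}(x)}{q^{\ell(n-\ell)}}\le4n\sum_{x\in N}q^{-(\ell/2-3)\delta(x)/n}\le12nq,
\end{equation}
where the last step is Proposition~\ref{prop:N}. The elements of a coset of $N$ that fix a given code form either the empty set or a coset of its stabiliser in $N$. Hence the first sum in~\eqref{eq:sumN} is still at most $12nq$ when it is taken over any coset of $N$ in $G$.

Group the nonscalar elements of $G$ by cosets of $N$, and the cosets by the least value $s$ of $\nu$ on their nonscalar elements. By~\eqref{eq:burnside} and Propositions~\ref{prop:compare} and~\ref{prop:cosets},
\[
R_k-1\le\sum_{g\in G\setminus\F_q^*}\frac{\Fix_k(g)}{q^{k(n-k)}}\le12nq\sum_{s\ge1}q^{s\,(O(\log n)-(k-\kappa)/40)}.
\]
For $C$ large this is at most $q^{-(k-\kappa)/50}$.

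(b) If $\kappa_0=0$, the claim follows from $R_k\ge1$ and~\eqref{eq:kappa}. So let $T$ be classical. Its long root elements are unipotent and satisfy $\rk(x-1)=r$ on $M$, where $r=2$ in the orthogonal case and $r=1$ otherwise. Up to absolute constant factors, their number is $Q^{2m-2}$, $Q^{m-1}$, $Q^m$ and $Q^{2m-6}$ in the linear, unitary, symplectic and orthogonal case, respectively. In every case it is at least $Q^{2\sigma rm-O(1)}\ge q^{ar(\kappa_0-O(1))}$.

The long root elements of $T_1$ have distinct images in $\PG$. Each of them fixes pointwise a subspace of $V$ of codimension $ar\le n/2$, and so fixes at least $q^{k(n-ar-k)}$ codes of dimension $k$. By~\eqref{eq:binom} and~\eqref{eq:burnside},
\[
R_k\ge\max\big\{1,\ q^{ar(\kappa_0-k-O(1))}\big\}\ge q^{\kappa_0-k-O(1)},
\]
and we conclude by~\eqref{eq:kappa}.

(c) Put $\Phi=k^2(n/(2\kappa)-1)$. By the bound on $|G:N|$, it suffices to estimate the number $\Num^N_{k,n}$ of orbits of $N$. The Burnside Lemma, Lemma~\ref{lem:fix} and~\eqref{eq:f1} with $\gamma=\kappa/(2n)$ give
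\[
\Num^N_{k,n}\le q^{\Phi_++O(n)}\,\frac{|\PG|}{|N|}\sum_{x\in N}q^{-\kappa\delta(x)/(2n)}\le q^{\Phi_++O(n\log n)}.
\]
The last step uses Proposition~\ref{prop:N}, \eqref{eq:kappa} and $\delta(x)\le n^2$.

Since $\Num^N_{k,n}\ge1$, it remains to show $\log_q\Num^N_{k,n}\ge\Phi-O(n\log n)$. This is clear if $\kappa_0=0$, because $\Phi\le\kappa n/2$. If $T$ is classical, choose $m'=mk/\kappa+O(1)$ and $x\in T$ that is the identity on an $m'$-dimensional subspace of $M$ and irreducible on a complement. This is possible because $\mathrm{SL}_j$, $\mathrm{SU}_j$ ($j$ odd), $\mathrm{Sp}_j$ and $\Omega^-_j$ ($j$ even) contain irreducible elements for $j\ge4$. The centraliser of $x$ in $T$ has order at most $Q^{\sigma m'^2+O(m)}$.

The element $(x,\dots,x)\in N$ fixes pointwise a subspace of dimension $n'=tam'$. Keeping only its conjugates in the Burnside sum for $N$, and using~\eqref{eq:kappa}, we get
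\[
\log_q\Num^N_{k,n}\ge k(n'-k)-\frac{\kappa n'^2}{2n}-O(n\log n)=\Phi-\frac\kappa{2n}\Big(n'-\frac{kn}\kappa\Big)^2-O(n\log n).
\]
(If $n'<k$, the inequality is trivial.) Finally, $n'-kn/\kappa=O(n/m)$ and $\kappa\le2m+O(\log n)$, so the squared term contributes $O(n\log n)$.
\end{proof}

\begin{remark}
Call a class \emph{rigid} if its codes have trivial stabiliser in $\PG$. The sum of the reciprocals of the stabiliser orders over all classes is $\binom nk_q/|\PG|$. So the proportion of rigid classes lies between $2/R_k-1$ and $1/R_k$. Under the assumptions of Theorem~\ref{thm:main}, it is at most $1/n$ for $k\le\kappa-2C\log n$, and at least $1-2/n$ for $k\ge\kappa+C\log n$. The theorem does not decide between these behaviours inside the window, and part (c) is not an asymptotic equivalence.
\end{remark}

The next example shows that both hypotheses of part (a) are needed.

\begin{example}
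Let $q=3$ and $n\ge3$, and let $G$ be generated by the diagonal matrices and the cyclic shift. It is irreducible and has $\kappa=O(1)$. The $n$ sign changes of one coordinate give $R_k\ge n3^{-k}/4$. So $C\log n$ cannot be replaced by a function in $o(\log n)$.

For any $q$, the reducible group generated by the scalars and the transvections with a given centre has $|\PG|=q^{n-1}$ and $\kappa<2$. Yet it has $R_k\ge q^{n-1-k}/4$ for all $1\le k\le n/2$.
\end{example}

We now specialise to the sum-rank metric on $V=(\F_q^{u\times v})^t$, where $u\le v$ and $n=tuv$. Linear equivalence permutes the $t$ blocks and applies a map $X\mapsto AXB$ to each of them, with $A$ and $B$ invertible, possibly after a transposition if $u=v$. The rank metric is the case $t=1$, and the Hamming metric is the case $v=1$. Put $\iota=2$ if $u=v>1$, and $\iota=1$ otherwise.

\begin{corollary}\label{cor:sumrank}
There is an absolute constant $C'$ such that the following holds for $(q,v)\ne(2,1)$ and $1\le k\le n/2$. If $k\ge2v/u+C'\log n$, then the number of linearly inequivalent sum-rank-metric codes of dimension $k$ is
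\[
\big(1+O(1/n)\big)\,\frac{(q-1)^{t+1}\binom nk_q}{t!\,\big(\iota\,|\GL_u(q)|\,|\GL_v(q)|\big)^t}.
\]
If $k\le2v/u-C'\log n$, it is at least $n$ times this fraction.
\end{corollary}
\begin{proof}
The group is $H\wr\mathfrak S_t$, where $|H|=\iota|\GL_u(q)||\GL_v(q)|/(q-1)$. As $H$ is nontrivial and irreducible, the blocks are pairwise nonisomorphic irreducible $H^t$-modules. They are permuted transitively, so the group is irreducible. We have $\kappa=2v/u+O(\log n)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
Consider $\F_{q^h}$-linear rank-metric codes in $\F_{q^h}^n$, up to the action of $\GL_n(q)$. This is an irreducible subgroup of $\GL_n(q^h)$, with $\kappa=2n/h+O(1)$. Since Theorem~\ref{thm:main} is uniform in the field, $h$ may grow with $n$. The number of classes is asymptotic to $\binom nk_{q^h}/|\mathrm{PGL}_n(q)|$ whenever $2n/h+C\log n\le k\le n/2$.
\end{example}

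\section{Asymptotics of $\Num^G_n$ and of $\Num^G_{k,n}/\Num^G_n$}\label{sec:theta}

In this section $q$ is fixed. The Jacobi theta constants are $\theta_2(w)=\sum_{j\in\mathbb Z}w^{(j+1/2)^2}$ and $\theta_3(w)=\sum_{j\in\mathbb Z}w^{j^2}$. Put $\vartheta_n=\theta_3(1/q)$ for $n$ even, and $\vartheta_n=\theta_2(1/q)$ for $n$ odd. Di Giusto and Ravagnani~\cite{DR} prove that
\begin{equation}\label{eq:Sn}
\sum_{k=0}^n\binom nk_q\sim\frac{\vartheta_n}{K_q}\,q^{n^2/4}.
\end{equation}
We combine this with Theorem~\ref{thm:main} to extend their limit laws beyond the Hamming metric.

\begin{theorem}\label{thm:theta}
Fix $q$, and let $G=G_n\le\GamL_n(q)$ be irreducible groups with $|\PG|\le q^{n^2/4-Cn\log n}$. As $n\to\infty$ with $k-n/2$ bounded, we have
\[
\Num^G_n\sim\frac{\vartheta_n\,q^{n^2/4}}{K_q\,|\PG|},\qquad\frac{\Num^G_{k,n}}{\Num^G_n}\sim\frac{q^{-(k-n/2)^2}}{\vartheta_n}.
\]
Thus the dimension of a uniformly random class, minus $n/2$, converges to the discrete Gaussian $\theta_3$ distribution with nome $1/q$ along even $n$, and to the $\theta_2$ distribution along odd $n$.
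\end{theorem}
\begin{proof}
We have $\kappa\le n/2-2C\log n$. Let $k_0=\lceil n/2-\log n\rceil$. By Theorem~\ref{thm:main}(a) and duality, $1\le R_j\le1+1/n$ for $k_0\le j\le n-k_0$.

For $j\le k_0\le n/2$, the inclusion matrix between subspaces of dimensions $j$ and $k_0$ has rank $\binom nj_q$ over $\mathbb Q$, by a theorem of Kantor~\cite{Kantor}. It therefore embeds the $G$-invariant functions on the former into those on the latter, and $\Num^G_{j,n}\le\Num^G_{k_0,n}$. The same holds on $V^*$. So the dimensions outside $[k_0,n-k_0]$ contribute at most
\[
8n\,\frac{q^{n^2/4-(\log n-1)^2}}{|\PG|}=o\Big(\frac{q^{n^2/4}}{|\PG|}\Big)
\]
classes. By~\eqref{eq:binom} they are also negligible in~\eqref{eq:Sn}, which proves the first estimate. The second follows from $\binom nk_q\sim K_q^{-1}q^{n^2/4-(k-n/2)^2}$.
\end{proof}

\begin{remark}
The constant $1/4$ in the hypothesis cannot be increased. For the irreducible group $\GL_{n/4}(q)\wr\mathfrak S_4$, whose order is $q^{n^2/4+O(1)}$, the first formula of Theorem~\ref{thm:theta} would give a bounded number of classes. However, there are always at least $n+1$.
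\end{remark}

\begin{thebibliography}{99}

\bibitem{BLQR} M.~Bl\"aser, Y.~Li, Y.~Qiao, and A.~Rogovskyy. On average orders of automorphism groups of bilinear maps over finite fields. arXiv:2503.07299, 2025.

\bibitem{Butler} L.~M. Butler. Subgroup lattices and symmetric functions. \emph{Mem. Amer. Math. Soc.}, 112(539), 1994.

\bibitem{Cameron} P.~J. Cameron. Regular orbits of permutation groups on the power set. \emph{Discrete Math.}, 62, 1986.

\bibitem{DR} A.~Di Giusto and A.~Ravagnani. The asymptotic number of equivalence classes of linear codes with given dimension. arXiv:2510.14424, 2025.

\bibitem{FM} D.~Frohardt and K.~Magaard. Grassmannian fixed point ratios. \emph{Geom. Dedicata}, 82, 2000.

\bibitem{HLM} Z.~Halasi, M.~W. Liebeck, and A.~Mar\'oti. Base sizes of primitive groups: bounds with explicit constants. \emph{J. Algebra}, 521, 2019.

\bibitem{Hou05} X.-D. Hou. On the asymptotic number of non-equivalent $q$-ary linear codes. \emph{J. Combin. Theory Ser. A}, 112, 2005.

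\bibitem{Hou09} X.-D. Hou. Asymptotic numbers of non-equivalent codes in three notions of equivalence. \emph{Linear Multilinear Algebra}, 57, 2009.

\bibitem{JP} A.~Jaikin-Zapirain and L.~Pyber. Random generation of finite and profinite groups and group enumeration. \emph{Ann. of Math.}, 173, 2011.

\bibitem{Kantor} W.~M. Kantor. On incidence matrices of finite projective and affine spaces. \emph{Math. Z.}, 124, 1972.

\bibitem{KL} P.~Kleidman and M.~Liebeck. \emph{The Subgroup Structure of the Finite Classical Groups}. Cambridge University Press, 1990.

\bibitem{LL} M.~Lee and M.~W. Liebeck. Bases for quasisimple linear groups. \emph{Algebra Number Theory}, 12(6):1537--1557, 2018.

\bibitem{LPR} H.~Lefmann, K.~T. Phelps, and V.~R\"odl. Rigid linear binary codes. \emph{J. Combin. Theory Ser. A}, 63, 1993.

\bibitem{LWZ} X.~Li, Q.~Wang, and Y.~Zhou. The automorphism groups of random linear codes. arXiv:2607.23936, 2026.

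\bibitem{LS99} M.~W. Liebeck and A.~Shalev. Simple groups, permutation groups, and probability. \emph{J. Amer. Math. Soc.}, 12, 1999.

\bibitem{LS02} M.~W. Liebeck and A.~Shalev. Bases of primitive linear groups. \emph{J. Algebra}, 252, 2002.

\bibitem{Macdonald} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, second edition, 1995.

\bibitem{Wild} M.~Wild. The asymptotic number of inequivalent binary codes and nonisomorphic binary matroids. \emph{Finite Fields Appl.}, 6, 2000.

\end{thebibliography}

\end{document}
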